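# On the Tameness of Value Functions and the Number of Optimal Cutoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primitives of a stochastic control model are usually given by formulas, while its solution is not. We show that the solution nevertheless inherits their finiteness properties. Consider the discounted control of a time-homogeneous, one-dimensional diffusion with a compact control set, continuous primitives, and positive volatility in the interior of the domain. If the primitives are definable in an o-minimal structure, then every classical solution of the HJB equation is definable in a larger one, even when the domain is unbounded or the volatility vanishes at its endpoints. The equation then has a maximizing selection with finitely many monotone pieces, and an optimal strong Markov control exists under standard Lipschitz, growth, and ellipticity conditions. The number of pieces is bounded across any definable family of problems. With $n$ actions whose drifts, variances, and flow payoffs are polynomials of degree at most $d$, there are $O(dn^4)$ cutoffs. The main step is a Rolle-type lemma, which implies that all solutions of definable planar cooperative systems lie in a single o-minimal structure.

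**Keywords:** Optimal Control, HJB Equation, Cutoff Strategy, Strong Solution, Multi-Armed Bandit, O-minimal Structure, Cooperative System.

## 1 Introduction

Solutions of continuous-time models are commonly described by a short list of regimes. An agent experiments above some belief, a firm invests between two thresholds, or effort first rises and then falls with promised utility. When the model has no closed-form solution, it is not clear that such a list exists. The optimal action depends on the value function and its derivative, and these solve a nonlinear equation. They could in principle cross the surface of indifference between two actions infinitely often.

Strulovici and Szydlowski (2012, 2015), henceforth SS, prove under general conditions that the value function of a one-dimensional control problem is twice continuously differentiable.¹ The shape of the policy enters their analysis at two points. First, they obtain an optimal control when the optimal volatility has bounded variation. They report knowing no general result that delivers this property, and verify it model by model. Second, in a bandit problem with $n$ arms and a common binary state, they use convexity of the value function to show that there are at most $2n$ cutoffs, whatever the parameters.

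This paper asks whether that parameter-free bound is an accident of the bandit model. Is the complexity of the solution always limited by the complexity of the formulas that define the problem?

The answer is positive. We express it in the language of o-minimal structures, which covers primitives built from polynomials, powers, exponentials, logarithms, and finitely many case distinctions.² Throughout, the control set is compact, the primitives are continuous, and the volatility is positive in the interior of the domain.

The first result is that definable primitives make every classical solution of the Hamilton-Jacobi-Bellman (HJB) equation definable in a larger o-minimal structure. There is then a piecewise monotone maximizing selection. Under the regularity conditions of SS, this selection generates an optimal control. No concavity or supermodularity is needed.

The second result is that the number of pieces is bounded across any definable family of problems. It cannot explode as the noise vanishes, the agent becomes patient, or the domain expands. For $n$ actions and polynomial primitives of degree $d$, there are $O(dn^4)$ cutoffs, and the bound is nearly cubic in $n$ when $d$ is fixed. This applies to bandits whose hidden state changes at rates that depend on the arm being played.³

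Both results come from the monotonicity of the Hamiltonian in the value, which SS use to solve their boundary value problem. This monotonicity makes the equation for $(v,v')$ a planar cooperative system. We show that a solution of such a system cannot wind many times around a simple curve. The number of times that it pierces a surface in a given direction is therefore controlled by the boundary of that surface.

This observation replaces Rolle's theorem in Khovanskii's (1991) elimination method. Khovanskii's theory, and the o-minimality theorems built on it by Wilkie (1999), Speissegger (1999), and Karpinski and Macintyre (1999), concern first-order equations that can be solved one at a time. HJB equations are generally not of this kind (Remark 1). To our knowledge, the o-minimality theorem for planar cooperative systems is new.⁴

Section 2 describes the problem. Section 3 establishes tameness, Section 4 derives the existence of an optimal control, and Section 5 contains the uniform bounds. Each of these three sections ends with an example. Section 6 concludes, and the longer proofs are in the Appendix.

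> ¹ Section and theorem numbers refer to the 2012 version.
>
> ² Blume and Zame (1994) and Bolte, Gaubert, and Vigeral (2015) use semialgebraic and o-minimal geometry in games with finitely many states.
>
> ³ Puterman (1974) obtains piecewise constant optimal controls on a compact interval, for finitely many actions and piecewise analytic coefficients. Sussmann (1982) bounds the number of switchings of piecewise analytic vector fields over compact sets and bounded times. Miao (2026) obtains ordered thresholds in a finite-horizon problem with state-independent coefficients and a shape restriction on the terminal cost.
>
> ⁴ For coupled systems, Rolin, Sanz, and Schäfke (2007) and Le Gal, Sanz, and Speissegger (2018) prove o-minimality of certain individual analytic trajectories by summability methods. Le Gal, Sanz, and Speissegger (2013) treat planar *linear* systems whose solutions do not wind around each other. Le Gal, Matusinski, and Sanz (2022) obtain Hardy fields for certain pairs of solutions of nonlinear systems. See also Remark 2.

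## 2 Control Problem

The state takes values in a closed interval $\mathcal X$, possibly unbounded, with nonempty interior $I$. It follows

$$dX_t=\mu(X_t,A_t)\,dt+\sigma(X_t,A_t)\,dB_t,\qquad X_0=x. \tag{1}$$

As in SS, a control $A$ is admissible if it is adapted, takes values in a set $\mathcal K$, and (1) has a unique strong solution. With $\kappa$ the exit time from $I$, the value function is

$$v(x)=\sup_A E\Big[\int_0^\kappa e^{-rt}f(X_t,A_t)\,dt+e^{-r\kappa}g(X_\kappa)\Big].$$

**Assumption 1** *The rate $r$ is positive and $\mathcal K$ is a nonempty compact subset of a Euclidean space. On $I\times\mathcal K$, the functions $\mu,\sigma,f$ are continuous and $\sigma>0$.*

The HJB equation can then be written as

$$w''+H(x,w,w')=0, \tag{2}$$

where

$$H(x,p,q)=\max_{a\in\mathcal K}h(a,x,p,q),\qquad h(a,x,p,q)=\frac{2\,[f(x,a)+\mu(x,a)q-rp]}{\sigma^2(x,a)}.$$

A *classical solution* is any $C^2$ function $w$ on $I$ that satisfies (2). No boundary or growth condition is imposed. We write $\mathcal M_w(x)$ for the set of maximizers of $h(\cdot,x,w(x),w'(x))$.

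The next assumption is used only to connect (2) with the control problem.

**Assumption 2** *On $\mathcal X\times\mathcal K$, the functions $\mu,\sigma,f$ are continuous, and Lipschitz in $x$ uniformly in $a$. Moreover, $\sigma\ge\underline\sigma>0$ and $|\mu|\le K_1+K_2|x|$ with $K_2<r$.*

Under Assumptions 1 and 2, $v$ is a classical solution (SS, Theorem 1). By localization, SS reach the same conclusion in models where $\sigma$ vanishes at the endpoints.

A *structure* is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under finite unions, complements, products, and coordinate projections. Its members are called *definable*, and a map or correspondence is definable if its graph is. A family of sets $(A_t)$ is definable if $\{(t,z):z\in A_t\}$ is, and similarly for families of maps. Compositions, suprema, and derivatives of definable functions are definable.

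A structure is *o-minimal* if its subsets of $\mathbb R$ are finite unions of points and intervals. One example is generated by the exponential function (Wilkie, 1996). Another is generated by the restrictions of analytic functions to compact boxes.

**Assumption 3** *The set $\mathcal K$ and the functions $\mu,\sigma,f$ are definable in some o-minimal structure.*

## 3 Tameness of the Value Function

**Theorem 1** *Every o-minimal structure is contained in an o-minimal structure $\mathcal R^*$ with the following property. Suppose that Assumption 1 holds, that $\mathcal K,\mu,\sigma,f$ are definable in $\mathcal R^*$, and that $w$ is a classical solution. Then:*

*i) $w$ and $\mathcal M_w$ are definable in $\mathcal R^*$, and $\mathcal M_w$ has a definable selection $\hat a$.*

*ii) For each $\nu\ge1$, finitely many points can be removed from $I$ so that $w$ and each component of $\hat a$ are $C^\nu$ and monotone on every remaining interval.*

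*If Assumption 2 also holds, these conclusions apply to the value function.*

The same structure contains both the primitives and the solutions. The value function of one problem can therefore serve as a primitive of another.

We deduce Theorem 1 from a result on planar systems. Let $F=(F_1,F_2)$ map $\mathbb R\times\mathbb R^2$ into $\mathbb R^2$. A $C^1$ map $y:I\to\mathbb R^2$ on a nonempty open interval is a *cooperative solution* of $F$ if $y'=F(x,y)$ and the following conditions hold on $I\times\mathbb R^2$.

**Condition 1** *$F(x,u)$ is continuous, and Lipschitz in $u$ on every compact set.*

**Condition 2** *$F_1$ is nondecreasing in $u_2$, and $F_2$ is nondecreasing in $u_1$.*

Nothing is required at the endpoints of $I$. We always write $\gamma(x)=(x,y(x))$.

**Theorem 2** *Every o-minimal structure is contained in an o-minimal structure $\mathcal R^*$ such that, whenever $F$ is definable in $\mathcal R^*$, so are all its cooperative solutions.*

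*Proof of Theorem 1.* Let $F(x,p,q)=(q,-H(x,p,q))$ for $x\in I$, and $F=0$ elsewhere. This map is definable. It satisfies Condition 1 by Assumption 1, and Condition 2 because $r>0$. Thus $(w,w')$ is a cooperative solution, and Theorem 2 shows that it is definable. So is $\mathcal M_w$. The remaining claims follow from fact F3 of Appendix A. ■

Theorem 2 is proved in Appendix C. Its main ingredient is the following finiteness result, which also drives the uniform bounds.

**Proposition 1** *Fix an o-minimal structure. Let $(F_\theta)$ be a definable family of maps $\mathbb R^3\to\mathbb R^2$, and let $(A_t)$ be a definable family of subsets of $\mathbb R^m\times(\mathbb R^3)^k$. There is a number $N$ such that*

$$\big\{(z,x_1,\dots,x_k)\in\mathbb R^m\times I_1\times\dots\times I_k:\ (z,\gamma^1(x_1),\dots,\gamma^k(x_k))\in A_t\big\}$$

*has at most $N$ connected components, for all $t$ and all cooperative solutions $y^j:I_j\to\mathbb R^2$ of members of $(F_\theta)$.*

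The proof, in Appendix B, eliminates the solutions one at a time by means of two lemmas. A function is said to have *constant sign* on a set if it is positive throughout, zero throughout, or negative throughout.

The first lemma combines Kamke's (1932) comparison principle with the classical fact that a planar cooperative system remains cooperative when time and one coordinate are both reversed.

**Lemma 1** *Let $y$ be a cooperative solution of $F$ on $I$, and let $u:J\to\mathbb R^2$ be $C^1$ on an interval $J\subset I$. Suppose that each component of $e=u'-F(x,u)$ has constant sign, and let $W=u-y$.*

*i) There is a closed quadrant $Q$ such that $\{x\in J:W(x)\in Q\}$ is an initial or a final segment of $J$, possibly empty.*

*ii) If $e\neq0$, then $W$ vanishes at most once.*

*Proof.* Suppose first that $e_1,e_2\ge0$. Let $\rho=W_1^-+W_2^-$ be the sum of the negative parts. On any compact subinterval, Conditions 1 and 2 give a constant $K$ such that, wherever $W_1<0$,

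$$W_1'\ \ge\ [F_1(x,u_1,u_2)-F_1(x,y_1,u_2)]+[F_1(x,y_1,u_2)-F_1(x,y_1,y_2)]\ \ge\ -K\rho .$$

Likewise, $W_2'\ge-K\rho$ wherever $W_2<0$. Hence $\rho'\le2K\rho$ almost everywhere. By Grönwall's inequality, $W$ never leaves the nonnegative quadrant after entering it. This proves i).

For ii), say that $e_1>0$. After one zero of $W$ we have $W_1\ge0$. At a later zero we would have $W_1'=e_1>0$, which forces $W_1<0$ just before it. This is a contradiction.

The case $e_1,e_2\le0$ is symmetric. If $e_1$ and $e_2$ have opposite signs, replace $y$ by $(y_1(-x),-y_2(-x))$, and do the same with $u$. The field becomes

$$\big(-F_1(-x,u_1,-u_2),\ F_2(-x,u_1,-u_2)\big),$$

which again satisfies Conditions 1 and 2. The residual becomes $(-e_1,e_2)$, so one of the previous cases applies. ■

On $I\times\mathbb R^2$, consider the one-forms $\omega_i=du_i-F_i(x,u)\,dx$, for $i=1,2$. The form $\omega_1\wedge\omega_2$ vanishes on a plane exactly when that plane contains the vector $\xi=(1,F)$.

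**Lemma 2** *Let $y$ be a cooperative solution of $F$ on $I$. Let $S$ be a compact oriented $C^1$ surface with boundary, possibly with corners, and let $(x,u):S\to I\times\mathbb R^2$ be a $C^1$ map. Suppose that:*

*i) $W=u-y(x)$ has no zero on $\partial S$, and $\omega_1\wedge\omega_2>0$ at each of its zeros in $S$.*

*ii) Apart from finitely many points, $\partial S$ is a disjoint union of $N$ connected sets, on each of which $dx$, $\omega_1$, and $\omega_2$ have constant signs when applied to the oriented tangent.*

*Then $W$ has at most $N$ zeros in $S$.*

*Proof.* At a zero of $W$ we have $dW_i=\omega_i$. Every zero is therefore nondegenerate and has index $+1$. The number of zeros equals the total change in the argument of $W$ along $\partial S$, divided by $2\pi$.

Along each of the $N$ pieces, there is a closed quadrant that $W$ occupies exactly on an initial or a final segment. If $dx\ne0$, the piece is parameterized by $x$ and this is Lemma 1. If $dx=0$, it holds because both components of $W$ are monotone. The argument of $W$ changes by at most $\pi/2$ on that segment, and by at most $3\pi/2$ on the rest of the piece. The total change is thus at most $2\pi N$. ■

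**What role does discounting play for tameness?** Optimization makes $H$ continuous, which is the source of smoothness in SS. Tameness comes instead from the sign of $r$. With a negative discount rate, (2) would include the equation $w''+w=0$. The curve $(x,w,w')$ could then wind around the $x$-axis indefinitely, and $w$ would change sign infinitely often. Condition 2 prevents this winding.

**Remark 1** Value functions need not be Pfaffian functions. Let $\mathcal X=[0,1]$, $\mathcal K=[1,2]$, $r=1$, $\mu=0$, $g=-3/2$, and

$$\sigma^2=\frac1{6a},\qquad f=-\frac{x+6a^2}{12a}.$$

Near the endpoints, the optimal action is $a=-v$ and (2) reads $v''=x-6v^2$. Thus $Y(x)=-v(-x)$ solves the first Painlevé equation $Y''=6Y^2+x$. No solution of that equation can be obtained by successively solving first-order algebraic differential equations (Nishioka, 1988).

**Remark 2** Le Gal, Sanz, and Speissegger (2018) leave open the o-minimality of separated pencils of trajectories of analytic vector fields in $\mathbb R^3$, outside the linear case. Theorem 2 gives a partial answer. The normal form used in that paper is

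$$x^{k+1}y'=\big(b(x)\,\mathrm{Id}+x^jM(x)\big)y+x^{k+1}R(x,y),\qquad 0\le j\le k,$$

where $b$ and $M$ are polynomial and $R$ is analytic near the origin. If $M(0)$ has distinct real eigenvalues, choose coordinates in which its off-diagonal entries are positive. If $M=0$, replace $y$ by $e^{KxP}y$, where $P$ swaps the two coordinates and $K$ is large.

In both cases Condition 2 holds on a box $(0,\delta)\times[-\delta,\delta]^2$. Composing the field with the projection of $y$ onto $[-\delta,\delta]^2$ extends it to $(0,\delta)\times\mathbb R^2$. In these two cases, the germs at $0^+$ of all solutions tending to zero therefore lie in one o-minimal structure.

### 3.1 Example: Optimal Growth

In the growth model of SS (Section 3.1), capital lies in $[0,\infty)$ and the value function is a classical solution on $(0,\infty)$. Suppose that $\sigma>0$ there and that Assumption 3 holds. The technology may be convex-concave, and utility need not be concave.

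By Theorem 1, the optimal drift $\mu(x,\hat a(x))$ changes sign finitely many times. The economy thus has finitely many zones of expansion and contraction, which cannot accumulate at zero or at infinity.

If $v'>0$, absolute risk aversion $-v''/v'$ is definable, and hence monotone on each of finitely many intervals. Relative risk aversion $-xv''/v'$ and every component of the policy have limits in the extended real line as $x\to0$ and as $x\to\infty$.

## 4 Existence of an Optimal Control

Building on Nakao (1972), SS (Theorem 2) show that a maximizing selection $\hat a$ generates an admissible and optimal control whenever $\hat\sigma(x)=\sigma(x,\hat a(x))$ has locally bounded variation.⁵ For definable primitives, such a selection always exists.

**Theorem 3** *Under Assumptions 1–3, there is an optimal admissible control of the form $A_t=\hat a(X_t)$, where each component of $\hat a$ has finitely many monotone pieces.*

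*Proof.* Take the definable selection of $\mathcal M_v$ given by Theorem 1. The function $\hat\sigma$ is definable, so it has finitely many monotone pieces. By Assumption 2, it is bounded on bounded subsets of $I$. It therefore has bounded variation on each bounded subinterval, and Theorem 2 of SS applies. ■

> ⁵ SS bound $|\sigma|$ away from zero. We take $\sigma$ itself to be positive, as Nakao's theorem requires.

### 4.1 Example: Principal-Agent Problems

In the version of Sannikov's (2008) model studied by SS (Section 4.3), the state is the agent's continuation utility $x\in[0,\bar x]$. The principal chooses effort $a$ and consumption $c$ in a compact rectangle. With utility $U$ and effort cost $\phi$,

$$\mu=rx-U(c)+\phi(a),\qquad \sigma=\phi'(a),\qquad f=a-c.$$

SS (Proposition 6) obtain a strong solution for the continuation utility under conditions that include $\phi''>0$ and $\phi'''\ge0$.

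Suppose instead that $U$ and $\phi$ are definable, that $U$ and $\phi'$ are continuous, and that $\phi'>0$. Since the domain is bounded, Assumptions 1–3 hold. The principal's control problem therefore has an optimal control in the strong formulation. This covers, for example, $\phi(a)=a+a^\beta$ for every $\beta>1$, whereas the condition on $\phi'''$ requires $\beta\ge2$.

## 5 Uniform Bounds on the Number of Cutoffs

A *definable family of problems* is indexed by a finite-dimensional parameter $\theta$, in such a way that $I_\theta,\mathcal K_\theta,r_\theta,\mu_\theta,\sigma_\theta,f_\theta$ form definable families in one o-minimal structure. The parameter set need not be compact. In a structure containing the exponential, $\theta$ may include exponents as well as coefficients.

**Theorem 4** *Consider a definable family of problems, each satisfying Assumption 1. There exist a number $N$ and, for each $\theta$ and each classical solution $w$ of problem $\theta$, a selection $\hat a$ of $\mathcal M_w$, such that:*

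*i) After at most $N$ points are removed from $I_\theta$, the functions $w,w',w''$ and the components of $\hat a$ are $C^1$ and monotone on each remaining interval.*

*ii) For any two such problems and solutions, the set of states at which the first solution exceeds the second has at most $N$ components. The same holds for each component of the two selections.*

*Proof.* By definable choice, there is a definable family of maps $\alpha_\theta(x,p,q)$ that select a maximizer of $h_\theta(\cdot,x,p,q)$. Let $\hat a=\alpha_\theta\circ\gamma$, where $\gamma=(x,w,w')$. Since $w''=-H_\theta\circ\gamma$, every function in the statement is obtained by composing a member of a fixed definable family with $\gamma$.

Part i) now follows from Lemma 4 in Appendix B. Part ii) follows from Proposition 1 with $m=0$ and $k=2$, applied to the sets defined by $x_1=x_2$ and the relevant inequality. ■

Part ii) is a weak form of comparative statics that needs no complementarity. A change in parameters may raise the action at some states and lower it at others, but the number of reversals is bounded in advance.

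For polynomial primitives, the bound can be made explicit. Below, $\log^*$ denotes the iterated logarithm.

**Theorem 5** *Suppose that Assumption 1 holds with $\mathcal K=\{1,\dots,n\}$, $n\ge2$, and that each $\mu(\cdot,i)$, $\sigma^2(\cdot,i)$, and $f(\cdot,i)$ is a polynomial of degree at most $d$, where $d\ge1$. For any classical solution $w$, one can remove at most*

$$\min\{C\,d\,n^4,\ C_d\,n^3\log^*n\}$$

*points from $I$ so that $\mathcal M_w$ is constant on each remaining interval. Here $C$ is an absolute constant and $C_d$ depends only on $d$.*

The proof, in Appendix D, applies Lemma 2 to the surface of indifference between two actions. The linear dependence on $d$ cannot be improved. Indeed, with two actions, $\mu=0$, and $\sigma=1$, every simple root of $f(\cdot,1)-f(\cdot,2)$ in $I$ is a cutoff.

### 5.1 Example: Multi-Armed Bandit with a Changing State

Modify the bandit problem of SS (Section 3.2) by letting the hidden state move. While arm $i$ is played, the state switches from low to high at rate $\lambda_i$, and from high to low at rate $\lambda_i'$. An arm may thus represent repair or advertising as well as experimentation. If its signal-to-noise ratio is $\xi_i>0$, the belief follows

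$$dX_t=\big[\lambda_i(1-X_t)-\lambda_i'X_t\big]dt+\xi_iX_t(1-X_t)\,dB_t ,$$

and flow payoffs are affine in the belief. The localization argument of SS shows that $v$ is a classical solution on $(0,1)$.

When all rates are zero, SS count cutoffs by observing that the advantage of one arm over another, suitably normalized, is convex or concave. With drift, this advantage involves $v'$ and that argument no longer applies. Theorem 5 applies with $d=4$. There are $O(n^3\log^*n)$ cutoffs, with a constant that does not depend on payoffs, switching rates, signal qualities, or the discount rate.

## 6 Conclusion

For one-dimensional diffusions, the monotonicity that makes the HJB equation solvable also transfers finiteness properties from definable primitives to its solutions. Three limits of the analysis should be noted.

First, the results concern dependence on the state. The bounds are uniform in the parameters, but we do not prove that $v$ is jointly definable in the state and the parameters.

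Second, we do not know the best exponent of $n$ in Theorem 5.

Third, even a discrete second state variable can destroy tameness. Let $X$ be a Brownian motion on $[0,\infty)$, stopped at $0$, and let an independent regime $j\in\mathbb Z/3$ advance by one at unit rate. Suppose that the only payoff is $\cos(2\pi j/3)$, received when $X$ stops. Put $\omega=e^{2\pi i/3}$, and let $\lambda$ be the square root of $2(1+r-\omega)$ with positive real part. The functions $v_j(x)=\operatorname{Re}(\omega^je^{-\lambda x})$ are bounded, match the terminal payoffs, and solve

$$rv_j=\tfrac12v_j''+v_{j+1}-v_j.$$

They are therefore the expected payoffs. Since $\lambda$ is not real, they change sign infinitely often.

## A Facts on Definable Sets

Facts F1–F4 hold in every o-minimal structure, for each finite $\nu\ge1$. See van den Dries (1998) and van den Dries and Miller (1996).

**F1.** The domain of a definable map can be partitioned into finitely many $C^\nu$ *cells*, on each of which the map is $C^\nu$. Cells have the following properties.

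- A cell of dimension $d$ is a definable, locally closed $C^\nu$ submanifold. Some coordinate projection maps it diffeomorphically onto an open subset of $\mathbb R^d$.
- The nonempty fibers of a cell over its leading coordinates are cells of a common dimension $d'$. They are the images of $\mathbb R^{d'}$ under a definable family of $C^\nu$ diffeomorphisms.
- A one-dimensional cell in $\mathbb R^3$ either lies in a plane $x=\text{const}$ or is the graph of a $C^\nu$ map of $x$.

**F2.** The members of a definable family have a bounded number of connected components. If $A$ is definable and nonempty, then $\dim(\bar A\setminus A)<\dim A$.

**F3.** A definable correspondence with nonempty values has a definable selection. A definable function on an interval is $C^\nu$ and monotone on each interval left after removing a suitable finite set.

**F4.** Every closed definable subset of $\mathbb R^n$ is the zero set of a nonnegative definable $C^\nu$ function on $\mathbb R^n$. Applying this to $\bar C$ and $\bar C\setminus C$, every cell can be written as $C=\{G_1=0,\ G_2>0\}$ for two such functions.

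We also use an elementary observation.

**F5.** An increasing union of sets with at most $N$ components has at most $N$ components.

## B Proof of Proposition 1

In this section, a number is called *bounded* if it has a bound that depends only on the given definable families.

### B.1 A Single Solution

**Lemma 3** *Proposition 1 holds for $m=0$ and $k=1$.*

*Proof.* We use induction on the largest dimension $d$ of the sets $A_t$. For $d=0$, the claim follows from F2.

Let $d\ge1$. Open intervals form a definable family, so we may treat $(t,\theta,I)$ as a single parameter and assume that $A_t\subset I\times\mathbb R^2$. Apply F1 with $\nu=1$. Then apply it again to separate the points of each fiber at which $\xi=(1,F_\theta)$ is tangent to that fiber. A $d$-dimensional cell contained in another is open in it, and cells of lower dimension are covered by the induction hypothesis. We may therefore assume that each set is a $d$-dimensional cell $C$ to which $\xi$ is everywhere tangent or nowhere tangent.

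*Everywhere tangent.* This case includes $d=3$. Peano's theorem, applied in a chart, gives an integral curve of $\xi$ inside $C$ through each point of $C$. Integral curves are unique by Condition 1, so $\gamma^{-1}(C)$ is open. It is also closed in $I\setminus\gamma^{-1}(\bar C\setminus C)$, and is thus a union of components of that set. Their number is bounded, by F2 and the induction hypothesis.

*Nowhere tangent, $d=1$.* If $C$ lies in a plane $x=\text{const}$, then $\gamma$ meets it at most once. Otherwise $C$ is the graph of a map $u$ with $e=u'-F_\theta(x,u)\ne0$. By F2, its domain splits into a bounded number of points and intervals on which the components of $e$ have constant signs. By Lemma 1 ii), $\gamma$ meets $C$ at most once over each of them.

*Nowhere tangent, $d=2$.* The form $\omega_1\wedge\omega_2$ does not vanish on $C$, and we use it to orient $C$. The zeros of $W=u-y(x)$ on $C$ are nondegenerate, hence countable. Parameterize $C$ by $\mathbb R^2$ as in F1, and let $S$ be the image of the closed disc of radius $R$. For all but countably many $R$, there is no zero on $\partial S$.

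The signs of $dx,\omega_1,\omega_2$ along $\partial S$ are definable in terms of the parameters and $R$. By F2 and Lemma 2, the number of zeros in $S$ is bounded independently of $R$. Letting $R\to\infty$ completes the proof. ■

The field $F$ need not be smooth. The next lemma allows us to replace it with a smooth field along most of a solution.

**Lemma 4** *Let $(F_\theta)$ be as in Proposition 1, let $(\alpha_\theta)$ be a definable family of maps $\mathbb R^3\to\mathbb R^j$, and let $\nu\ge1$. There is a definable family $(\beta_\lambda)$ of $C^\nu$ maps $\mathbb R^3\to\mathbb R^j$ with the following property. For any cooperative solution of $F_\theta$, a bounded number of points can be removed from $I$ so that, on each remaining interval:*

*i) On every compact subinterval, $\alpha_\theta\circ\gamma=\beta_\lambda\circ\gamma$ for some $\lambda$.*

*ii) Each component of $\alpha_\theta\circ\gamma$ is $C^1$ and monotone.*

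*Proof.* Partition the space of $(\theta,x,u)$ into cells on which $\alpha$ is $C^\nu$. By Lemma 3, after removing a bounded number of points, $(\theta,\gamma(x))$ stays in a single cell $C$ on each remaining interval.

Let $\pi$ be the coordinate projection associated with $C$ in F1, and consider the open set $U=\pi^{-1}(\pi C)$. The map $\bar\alpha=\alpha\circ(\pi|_C)^{-1}\circ\pi$ is a $C^\nu$ extension of $\alpha|_C$ to $U$. By F4, choose a definable $C^\nu$ function $G\ge0$ that vanishes exactly outside $U$. Let $\eta$ be a semialgebraic $C^\nu$ function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

For $s>0$, the map $\eta(sG)\,\bar\alpha$, extended by zero outside $U$, is $C^\nu$. It agrees with $\alpha$ on any given compact subset of $C$ when $s$ is large. This proves i), with $\lambda=(C,\theta,s)$.

On a compact subinterval, the derivative of $\alpha_\theta\circ\gamma$ is $(\partial_x\beta_\lambda+D_u\beta_\lambda\,F_\theta)\circ\gamma$. By Lemma 3, the sets on which one of its components is positive, zero, or negative have a bounded number of components. By F5, the same holds on the whole interval. Removing their endpoints proves ii). ■

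### B.2 The General Case

We use induction on $k$, for all $m$ and all families at once. The case $k=0$ is F2. For $k\ge1$, let $n=m+k$ and $O=\mathbb R^m\times I_1\times\dots\times I_k$. For $\zeta=(z,x_1,\dots,x_k)\in O$, put

$$\Gamma(\zeta)=(z,\gamma^1(x_1),\dots,\gamma^k(x_k)).$$

We must bound the number of components of $Z=\Gamma^{-1}(A_t)$. The passage from components to critical points, and from a system to its Jacobian, follows Khovanskii (1991).

*Step 1: Reduction to smooth data and a compact set.* Apply Lemma 4 with $\alpha=F$ and $\nu=3$. The part of $Z$ on which some $x_j$ is a removed point is covered by the induction hypothesis, with $\gamma^j(x_j)$ as an additional parameter. The rest lies over a bounded number of products of open intervals. By F5, we may replace these with relatively compact open subintervals. We can thus assume that

$$(y^j)'=\tilde F^j\circ\gamma^j\quad\text{on }I_j, \tag{3}$$

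where each $\tilde F^j$ belongs to a fixed definable family of $C^3$ maps. In particular, $\Gamma$ is $C^4$.

By F1, we may also assume that $\{(t,p):p\in A_t\}$ is a cell. Write it as $\{G_1=0,\ G_2>0\}$, using F4 with $\nu=4$. For $s>0$ and a compact box $\prod_i[a_i,b_i]\subset O$, let

$$G=G_1(t,\cdot)+\big(1-sG_2(t,\cdot)\big)_+^5+\sum_i\big[(a_i-\zeta_i)_+^5+(\zeta_i-b_i)_+^5\big].$$

These nonnegative $C^4$ functions form a definable family. The zero sets of $G\circ\Gamma$ are compact and increase to $Z$ as $s$ and the box grow. By F5, it suffices to bound the number of components of such a zero set.

*Step 2: Critical points.* Suppose that this zero set has at least $L$ components. It is then a disjoint union of $L$ nonempty compact sets. Choose disjoint compact neighborhoods of these sets in $O$. The function $G\circ\Gamma$ is positive on their boundaries. Hence, for all small $c\in\mathbb R^n$, the function $G\circ\Gamma-\langle c,\cdot\rangle$ has a local minimum in the interior of each.

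By (3), $\nabla(G\circ\Gamma)=\Phi\circ\Gamma$, where $\Phi$ belongs to a fixed definable family of $C^3$ maps.

*Step 3: Freeing the last solution.* Let $\Omega=O\times\mathbb R^2$, write $x=x_k$, and define

$$\Gamma^-(\zeta,u)=(z,\gamma^1(x_1),\dots,\gamma^{k-1}(x_{k-1}),x,u).$$

Call a function on $\Omega$ *reduced* if it equals $E\circ\Gamma^-$, where $E$ ranges over a definable family that depends only on the original families. We use two properties of such functions.

- By the induction hypothesis, with $m+3$ in place of $m$, sign conditions on a fixed number of reduced functions define a set with a bounded number of components.
- If $E$ is $C^\nu$ with $1\le\nu\le4$, then by (3) the partial derivatives of $E\circ\Gamma^-$ are reduced, and are represented by $C^{\nu-1}$ functions.

The map $\Psi=\Phi\circ\Gamma^-:\Omega\to\mathbb R^n$ is $C^3$, and $\dim\Omega=n+2$. By Sard's theorem, we can choose the small vector $c$ to be a regular value of both $\Psi$ and $\Phi\circ\Gamma$. The Hessian of $G\circ\Gamma$ is then positive definite at the $L$ local minima. Moreover, $\Sigma=\Psi^{-1}(c)$ is a $C^3$ surface, closed in $\Omega$. Orient it by declaring $\eta_1\wedge\eta_2$ positive when $\det(d\Psi,\eta_1,\eta_2)>0$.

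Let $W=u-y^k(x)$, and let $\omega_1,\omega_2$ be the forms attached to the original field of $y^k$. Consider the reduced $C^2$ function

$$J=\det\big(d\Psi,\ du_1-\tilde F_1^k(x,u)\,dx,\ du_2-\tilde F^k_2(x,u)\,dx\big).$$

Where $W=0$, the last two rows equal $dW_1,dW_2$, and they also equal $\omega_1,\omega_2$. The change of coordinates $(\zeta,u)\mapsto(\zeta,W)$ has determinant one and makes this matrix block triangular. It follows that

$$J=\det D^2(G\circ\Gamma)\quad\text{where }W=0.$$

The zeros of $W$ on $\Sigma$ correspond to the solutions of $\Phi\circ\Gamma=c$. They are therefore isolated, and $L$ of them satisfy $J>0$.

*Step 4: Applying Lemma 2.* Choose a compact box in $\Omega$ whose interior contains these $L$ points. Let $\chi$ be the product of $\big((p_i-a_i)(b_i-p_i)\big)_+^3$ over the $n+2$ coordinates $p_i$ of $\Omega$, where $[a_i,b_i]$ now denote the sides of this box. The function $\psi=\chi J$ is reduced and $C^2$.

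By Sard's theorem, $\psi|_\Sigma$ has a regular value $\varepsilon>0$ that is smaller than $\psi$ at the $L$ points and is not attained at any zero of $W$ on $\Sigma$. Then $S=\Sigma\cap\{\psi\ge\varepsilon\}$ is a compact surface with boundary that contains the $L$ points. Since $J>0$ on $S$, hypothesis i) of Lemma 2 holds.

Up to a fixed sign convention, a one-form $\eta$ has the same sign on the oriented tangent of $\partial S=\{\Psi=c,\ \psi=\varepsilon\}$ as $\det(d\Psi,d\psi,\eta)$. For $\eta=dx,\omega_1,\omega_2$, these determinants are reduced functions. Hypothesis ii) therefore holds with a bounded $N$, and Lemma 2 gives $L\le N$. ■

## C Proof of Theorem 2

We use the following version of Wilkie's (1999) theorem of the complement.

**Theorem (Karpinski and Macintyre, 1999)** *Let $\mathcal S$ be a collection of subsets of the spaces $\mathbb R^n$ such that:*

*a) $\mathcal S$ contains the semialgebraic sets and is closed under finite intersections, products, and linear bijections.*

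*b) For each $X\in\mathcal S$, the number of components of $X\cap V$ is bounded over all affine subspaces $V$.*

*c) Each member of $\mathcal S$ is a coordinate projection of a closed member of $\mathcal S$.*

*d) For each $X\subset\mathbb R^n$ in $\mathcal S$ there is $n'\ge n$ such that, for every $\nu$, $X$ is the projection of the zero set of a $C^\nu$ function $\mathbb R^{n'}\to\mathbb R$ whose graph belongs to $\mathcal S$.*

*Then $\mathcal S$ is contained in an o-minimal structure.*

Given an o-minimal structure $\mathcal R$, let $\mathcal S$ consist of the sets

$$X=\{z\in\mathbb R^n:\ (z,\gamma^1(x_1),\dots,\gamma^k(x_k))\in A\ \text{ for some }x_j\in I_j\}, \tag{4}$$

where $k\ge0$, $A$ is definable in $\mathcal R$, and the $y^j$ are cooperative solutions of maps definable in $\mathcal R$.

This collection contains $\mathcal R$ and the graphs of all such solutions. It satisfies a), by concatenating lists of solutions. It is also closed under coordinate projections, since $A$ may be projected. Maps with graphs in $\mathcal S$ are thus closed under composition.

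Property b) follows from Proposition 1. Indeed, affine subspaces form a definable family, and projection cannot increase the number of components.

To verify d), fix $X$ as in (4) and $\nu\ge1$. Partition $A$ into cells. By Lemma 4 with $\alpha=F$, partition each $I_j$ into finitely many points and open intervals on which $\gamma^j$ is $C^\nu$.

Choose one cell, written as $\{G_1=0,\ G_2>0\}$ by F4, and one piece of each $I_j$. Let $\varphi_j$ be a smooth semialgebraic map from $\mathbb R$ onto that piece. On $\mathbb R^{n+k+1}$, consider

$$(z,s_1,\dots,s_k,s)\ \mapsto\ G_1(p)+\big(1-sG_2(p)\big)^2,$$

where $p=\big(z,\gamma^1(\varphi_1(s_1)),\dots,\gamma^k(\varphi_k(s_k))\big)$. The product of these functions over the finitely many choices is $C^\nu$ and has its graph in $\mathcal S$. Its zero set projects onto $X$, and the dimension $n+k+1$ does not depend on $\nu$. This proves d). The zero set is a closed member of $\mathcal S$, which proves c).

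The structure $\mathcal R_1$ generated by $\mathcal S$ is therefore o-minimal. Repeating the construction gives o-minimal structures $\mathcal R\subset\mathcal R_1\subset\mathcal R_2\subset\cdots$, whose union $\mathcal R^*$ is o-minimal. Any map definable in $\mathcal R^*$ is definable in some $\mathcal R_j$, so its cooperative solutions are definable in $\mathcal R_{j+1}$. ■

## D Proof of Theorem 5

All rational functions below have degree $O(d)$. When we cut $I$ at the zeros of a list of functions, those that vanish identically are ignored.

Write $h_k(x,u)=h(k,x,u_1,u_2)$ and $F^k=(u_2,-h_k)$. Then $y=(w,w')$ is a cooperative solution of $F=(u_2,\min_k(-h_k))$. Fix two actions $i\neq j$, and let

$$\Delta(x,u)=h_i-h_j=\alpha_0(x)+\alpha_1(x)u_1+\alpha_2(x)u_2,\qquad \delta=\Delta\circ\gamma .$$

The coefficients $\alpha_0,\alpha_1,\alpha_2$ are rational, and $\delta$ is $C^1$.

*Step 1: Reduction to a regular level.* Suppose that $\delta=c$ has at most $P\ge1$ solutions for every regular value $c$ of $\delta$. Each component of $\{\delta>0\}$ other than $I$ itself has an endpoint in $I$, so $\delta$ takes all small positive values on it. By Sard's theorem, $\{\delta>0\}$ has at most $P$ components. The same holds for $\{\delta<0\}$.

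Removing at most $4P$ points therefore makes the sign of $\delta$ constant on each remaining interval. These signs, over all pairs $(i,j)$, determine $\mathcal M_w$. It remains to show that we may take $P=O(dn^2)$, and $P=O(n\log^*n)$ for fixed $d$.

*Step 2: The surface of indifference.* Fix a regular value $c$. It suffices to bound the number of solutions in an arbitrary compact subinterval, where they are finite in number. If $\alpha_1\equiv\alpha_2\equiv0$, then $\delta$ is rational and there are $O(d)$ solutions.

Otherwise, cut $I$ at the zeros of $\alpha_1$ and $\alpha_2$. Over each resulting interval, parameterize the surface $\{\Delta=c\}$ by $(x,U(x,s))$, where

$$U(x,s)=\frac{c-\alpha_0}{\alpha_1^2+\alpha_2^2}\,(\alpha_1,\alpha_2)+s\,(-\alpha_2,\alpha_1).$$

Let $D(x,s)$ and $D_k(x,s)$ be the derivatives of $\Delta$ at this point in the directions $(1,F)$ and $(1,F^k)$. Then $D_k=A_k(x)s+B_k(x)$, with $A_k$ and $B_k$ rational. Put $\epsilon=1$ on the intervals where $\alpha_2\ge0$, and $\epsilon=-1$ on the others. We have

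$$\epsilon D=\min_k\epsilon D_k.$$

At a solution of $\delta=c$, the derivative $\delta'$ equals $D$ and is nonzero. Its sign alternates from one solution to the next. Up to a factor of two and an additive term $O(d)$, it is thus enough to count the solutions with $\epsilon D>0$.

Choose $M$ larger than $|s|$ at all the solutions being counted, and different from $|s|$ at every solution. The solutions to be counted lie in

$$R=\{(x,s):\ |s|<M,\ \ \epsilon D_k(x,s)>0\ \text{ for all }k\}.$$

*Step 3: Cutting $R$ into strips.* Consider the functions $s=\pm M$ and, whenever $A_k\not\equiv0$, the functions $s_k=-B_k/A_k$. Cut $I$ further at:

(a) the zeros of all $A_k$ and $B_k$;

(b) the points where two distinct functions of this list coincide;

(c) the zeros of the components of $u'-F^l(x,u)$, for each action $l$ and each curve $u(x)=U(x,s(x))$ with $s$ in the list.

There are $O(dn^2)$ cuts. Over each remaining interval, $R$ is either empty or the open strip between two functions of the list. Along its two edges, the components of $u'-F(x,u)$ have constant signs, because the second component equals $\max_l\,(u_2'+h_l)$.

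Let $S$ be the closed strip over a compact subinterval at whose endpoints $\delta\ne c$. The map $W=U(x,s)-y(x)$ has no zero on the vertical sides. It has none on the two edges either, since there $D=0$ or $|s|=M$. In the interior, $D\ne0$, so $\omega_1\wedge\omega_2$ does not vanish and we orient $S$ accordingly. On each vertical side, $dx=0$ and $U$ is affine in $s$.

Lemma 2 now applies with $N=4$. Each strip therefore contains at most four solutions, and we may take $P=O(dn^2)$.

*Step 4: Fixed degree.* Most of these cuts are unnecessary. There are only $O(dn)$ of type (a).

Cuts of type (c) are needed only along the edges of $R$. If $\alpha_2\not\equiv0$, then on an edge $s=s_k$ the equality $D=D_k=0$ forces $F=F^k$, so only $l=k$ matters. If $\alpha_2\equiv0$, all the $s_k$ coincide. Including the curves $s=\pm M$, we need $O(dn)$ cuts of type (c) in either case.

Cuts of type (b) are needed only where an edge of $R$ changes its formula or the two edges meet. The upper edge is the lower envelope of $s=M$ and of the graphs of $s_k$ over the intervals where $\epsilon A_k<0$. These are $O(dn)$ arcs. After overlapping arcs of identical functions are merged, any two of them meet $O(d)$ times.

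The lower envelope of $m$ continuous functions defined on intervals, any two of which meet at most $q$ times, has $O(m\log^*m)$ pieces for fixed $q$. This is Szemerédi's bound on Davenport-Schinzel sequences (see Sharir and Agarwal, 1995). The same bound applies to the lower edge. Between consecutive breakpoints, the two edges either coincide or meet $O(d)$ times. For fixed $d$, we may therefore take $P=O(n\log^*n)$. ■
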